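\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\np}{n_{\mathrm{par}}}
\newcommand{\vt}{\vartheta}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\err}{err}

\title{Optimal estimation of VARMA models in growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
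\maketitle

\begin{abstract}
Dense vector autoregressive moving-average (VARMA) models can be fitted at scale by minimizing a regularized least-squares loss, or a log-determinant loss, truncated at lag $m$. Paulin and Elvira (2026) proved that both fits recover the infinite-autoregressive coefficients at a near-parametric rate. They assume a fixed dimension $d$, fixed orders $(p,q)$, Gaussian innovations and a compact parameter set. We lift these four restrictions and sharpen the rate. For $T$ observations of a sub-Gaussian process with spectral density bounded above and below, the stochastic part of the squared error is at most a constant times
$\{(p+q)d^2+qd\log\frac{m}{p+q}\}/T$.
The constant depends on neither the dimension nor the orders, the fit may range over all stationary and invertible models, and $T\gtrsim m(d+\log m)$ observations suffice. We also determine the minimax rate, which is the same expression with $\min(p,q)$ in place of $q$ in front of the logarithm, provided $\min(p,q)d\ge2$. Finally, we show that the ridge penalty can replace compactness: for a fixed model, the unconstrained estimators converge at the rate $T^{-1/2}$, with no logarithmic factor and no identifiability condition.
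\end{abstract}

\noindent\textbf{Keywords:} VARMA, high-dimensional time series, minimax rate, Hankel matrix, partial autocorrelation

\section{Introduction}

A VARMA$(p,q)$ model describes the joint dynamics of $d$ series with $\np:=(p+q)d^2$ coefficients. These coefficients need not be identifiable, but the infinite autoregression that they generate is, and it determines every forecast \citep{hannan2012}. How accurately this autoregression can be estimated is therefore the basic statistical question for the class.

\citet{paulin2026} recently introduced two estimators whose cost per optimization step does not grow with the sample size $T$: a regularized least-squares fit (RLS) and a covariance-marginalized maximum-a-posteriori fit (JMAP). Their main theorem bounds the squared error of both by a multiple of $\np\log T/T$. Although the estimators are meant for large systems, the constant in that bound depends on $d$, $p$ and $q$ in an unspecified way. The theorem also confines the fit to a compact set, whereas the losses are designed for unconstrained minimization. Growing dimension, growing orders and a lower bound depending on $\np$ were all left open.

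In this paper, we analyze the same two estimators with constants that depend only on a number $\kappa$, which bounds the spectral density and the tails of the innovations. The analysis shows where a logarithm is really needed. It does not multiply the $\np$ parameters. It multiplies the number $qd$ of moving-average roots, and it appears only when these roots can approach the unit circle. Table~\ref{tab:intro} compares the bounds.

\begin{table}[h]
\centering\small
\caption{Stochastic part of the squared error, multiplied by $T$, at a fixed confidence level. Here $r=p+q$, $m$ is the truncation lag and $\sigma_{\max}^2$ is the largest ridge variance. Truncation, shrinkage and optimization terms are omitted.}\label{tab:intro}
\begin{tabular}{@{}llll@{}}
\toprule
Result & Feasible set & Constant depends on & Bound\\
\midrule
\multicolumn{4}{@{}l}{\emph{Existing guarantee}}\\
\quad\citet{paulin2026} & ball of radius $B$ & model, $d,p,q,B$ & $\np\log T$\\
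\midrule
\multicolumn{4}{@{}l}{\emph{This paper}}\\
\quad Theorem~\ref{thm:main} & unrestricted & $\kappa$ & $\np+qd\log(m/r)$\\
\quad Theorem~\ref{thm:main} & MA radius $\le\bar\rho$ & $\kappa$ & $\np+qd\log\frac1{1-\bar\rho}$\\
\quad Corollary~\ref{cor:ridge} (ridge) & unrestricted & $\kappa,q,\sigma_{\max}$ & $\np$\\
\quad Theorem~\ref{thm:minimax} (minimax rate) & & nothing & $\np+\min(p,q)d\log(m/r)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
(i) A non-asymptotic guarantee for RLS and JMAP that is uniform in the dimension and the orders and needs no compactness. It contains the earlier theorem as a special case.
(ii) A proof that the ridge penalty alone keeps the fit away from the invertibility boundary, which gives the exact parametric rate for the unconstrained estimators.
(iii) The minimax rate as a function of $(d,p,q,m,T)$, up to absolute constants.

Section~\ref{sec:background} recalls the model, the estimators and related results. Section~\ref{sec:guarantees} states the upper bounds, and Section~\ref{sec:optimality} the minimax rate. All proofs are in Appendices~\ref{app:main}--\ref{app:minimax}.

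\section{Background}\label{sec:background}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$, $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. For a matrix power series $F(z)=\sum_jF_jz^j$, put $\|F\|_\infty:=\sup_{|z|=1}\|F(z)\|$ and $\|F\|_2^2:=\sum_j\|F_j\|_F^2$. Throughout, $d,p,q\ge1$ and $r:=p+q$.

\subsection{VARMA models}

A $d$-dimensional VARMA$(p,q)$ process with innovations $a_t$ of covariance $\Sigma$ solves
\begin{equation}\label{eq:varma}
Z_t=\sum_{j=1}^p\Phi_jZ_{t-j}+a_t-\sum_{j=1}^q\Theta_ja_{t-j}.
\end{equation}
Put $\Phi(z):=I-\sum_j\Phi_jz^j$ and $\Theta(z):=I-\sum_j\Theta_jz^j$. The model is called stationary and invertible if both are nonsingular for $|z|\le1$. In that case
\[
Z_t=\sum_{j\ge1}\Pi_jZ_{t-j}+a_t,\qquad\text{where}\quad A(z):=\Theta(z)^{-1}\Phi(z)=I-\sum_{j\ge1}\Pi_jz^j .
\]
Let $\cC_\Theta\in\R^{qd\times qd}$ be the block companion matrix of $\Theta$. Its nonzero eigenvalues are the reciprocal zeros of $\det\Theta(z)$, so its spectral radius $\spr(\cC_\Theta)$ is below one. For $j>p$ we have $\Pi_j=\sum_{k=1}^q\Theta_k\Pi_{j-k}$, with $\Pi_0=-I$ and $\Pi_j=0$ for $j<0$. Hence there are matrices $B_1,B_2$ such that
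\begin{equation}\label{eq:real}
\Pi_j=B_1\cC_\Theta^{\,j-p-1}B_2,\qquad j>p.
\end{equation}

\paragraph{Partial-autocorrelation coordinates.}
The partial-autocorrelation (PAR) map \citep{ansley1986,heaps2023} is a smooth bijection from $\R^{\np}$ onto the stationary and invertible models. We use the version of \citet[Section~2.1]{paulin2026}. A point $\vt\in\R^{\np}$ lists the entries of $p+q$ unconstrained $d\times d$ matrices, of which $p$ determine $\Phi$ and $q$ determine $\Theta$. We write $A_\vt$, $\Pi_j(\vt)$ and $\Theta(\vt)$ for the resulting objects. The explicit form of the map is needed only in Appendix~\ref{app:ridge}.

\subsection{The RLS and JMAP estimators}

Given $Z_1,\dots,Z_T$ and a truncation lag $m$, set $N:=T-m$ and
\[
R(\vt):=\sum_{t=m+1}^T\Bigl(Z_t-\sum_{j=1}^m\Pi_j(\vt)Z_{t-j}\Bigr)\Bigl(Z_t-\sum_{j=1}^m\Pi_j(\vt)Z_{t-j}\Bigr)^{\!\top}.
\]
The two losses are
\[
\cL^{\mathrm{RLS}}(\vt):=\tfrac12\tr R(\vt)+\pen(\vt),\qquad
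\cL^{\mathrm{JMAP}}(\vt):=\tfrac{\nu_0+N}{2}\log\det\bigl(\Psi_0+R(\vt)\bigr)+\pen(\vt),
\]
where $\pen(\vt):=\sum_i\vt_i^2/(2\sigma_i^2)$. We allow arbitrary data-dependent variances $\sigma_i^2\in(0,\infty]$. The inverse-Wishart hyperparameters have the default values $\Psi_0=I$ and $\nu_0=d+4$. The fitted \emph{truncated} model has coefficients $\Pi_j(\hat\vt)$ for $j\le m$ and zero for $j>m$.

\subsection{Existing guarantees}

Consistency for the transfer function in fixed dimension is classical \citep{dunsmuir1976,hannan2012}. The closest result to ours is that of \citet[Section~5.6]{paulin2026}. Consider a Gaussian process with coefficients $\Pi_j^0$ whose parameter lies in $K_B:=\{\|\vt\|\le B\}$, and an $\eta$-minimizer $\hat\vt$ of either loss over $K_B$, with variances bounded below. They show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
\sum_{j\ge1}\|\Pi_j(\hat\vt)-\Pi_j^0\|_F^2\le C'\Bigl(\frac{\np\log T+\log(1/\delta)+\eta}{T}+\rho_*^{2m}\Bigr),
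\end{equation}
provided $T\ge T_0$, $m_1\le m\le T/2$ and $\np\log T+\log(1/\delta)\le c'T$. Here $\rho_*<1$ is a decay rate valid on all of $K_B$, and the constants depend on the model, on $(d,p,q)$ and on $B$.

For scalar ARMA models, \citet{stamouli2024} obtain rate-optimal prediction bounds under an identifiability condition. The likelihood ratio of overfitted scalar models has a nonstandard limit theory \citep{hannan1982,dacunha1999}. In high dimension, \citet{wilms2023} treat a sparse two-stage estimator, and \citet{zheng2022} gives local guarantees for a sparse infinite-order autoregression. We follow \citet{basu2015} in measuring dependence through the spectral density.

The nearest technique comes from system identification. For a system of order $n$ driven by observed white inputs, \citet{lee2022} truncates Hankel matrices at several scales and estimates the first $m$ impulse response coefficients with squared error of order $n(d+\log m)\log m/T$. With process noise his bound is polynomial in $m$. \citet{ostrovskii2024} denoises scalar recurrent sequences at a rate that is optimal up to logarithms. Like Lee, we use low Hankel rank and concentration in the frequency domain. Here these tools serve to analyze given nonconvex losses whose regressors are the past of the process itself.

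\section{Statistical guarantees}\label{sec:guarantees}

\begin{assumption}\label{ass}
For some $\kappa\ge1$:
\begin{enumerate}
\item[(i)] $(Z_t)$ is the stationary solution of~\eqref{eq:varma} for a parameter $\vt^0\in\R^{\np}$. We write $A^0,\Theta^0,\Pi_j^0$ for the corresponding objects. The true orders may be smaller than $(p,q)$.
\item[(ii)] $a_t=\Sigma^{1/2}\xi_t$, where the coordinates $\xi_{t,i}$ are i.i.d.\ with mean zero, variance one and $\E e^{s\xi_{t,i}}\le e^{\kappa s^2/2}$ for all $s\in\R$.
\item[(iii)] $\kappa^{-1}I\preceq A^0(z)^{-1}\Sigma A^0(z)^{-*}\preceq\kappa I$ for $|z|=1$.
\end{enumerate}
\end{assumption}

Every stationary invertible Gaussian model with $\Sigma\succ0$ satisfies this assumption for some $\kappa$. It imposes neither identifiability nor a margin between the roots and the unit circle.

Let $\Delta_j(\vt):=\Pi_j(\vt)-\Pi_j^0$ and $\Xi_J(\vt):=\sum_{j\le J}\Delta_j\Delta_j^\top$. We measure the error by
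\[
\err_J(\vt):=\tr\Xi_J=\sum_{j\le J}\|\Delta_j\|_F^2\quad\text{for RLS},\qquad
\err_J(\vt):=\log\det(I+\Xi_J)\quad\text{for JMAP}.
\]
Since $\log\det(I+\Xi)\le\tr\Xi\le\det(I+\Xi)-1$, the two measures agree within a factor of two whenever the second is at most one. The truncation is measured on the true process alone, by
\[
b_m:=\sum_{j>m}\|\Pi_j^0\|_F^2,\qquad \bar b_m:=\Bigl\|\sum_{j>m}\Pi_j^0\Pi_j^{0\top}\Bigr\|\le b_m .
\]
The squared error of the fitted truncated model, over all lags, is $\tr\Xi_m+b_m$. For the loss $\cL$ in use, put $\eta(\vt):=\max\{\cL(\vt)-\cL(\vt^0),0\}$. This is at most the optimization error over any feasible set that contains $\vt^0$. Finally, define the \emph{memory}
\[
L(\vt):=\frac{rd}{1-\rho(\vt)},\qquad \rho(\vt):=\max\{\spr(\cC_{\Theta(\vt)}),\spr(\cC_{\Theta^0})\}.
\]

\begin{theorem}[Recovery with dimension-free constants]\label{thm:main}
Let Assumption~\ref{ass} hold. There are constants $C,C_0\ge1$ and $c>0$, depending only on $\kappa$, with the following property. Let the integers $r\le\ell\le m\le T/2$ and $\delta\in(0,1/2)$ satisfy
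\begin{equation}\label{eq:size}
\ell\,\bigl(d+\log(\ell/\delta)\bigr)\le cT .
\end{equation}
For JMAP, suppose also that $0\le\nu_0\le T$, $0\prec\Psi_0\preceq TI$ and $\bar b_m\le c$. Set
\[
\Lambda:=\np+qd\log(\ell/r)+\log(1/\delta),\qquad
\cK_\ell:=\bigl\{\vt:\min\{m,C_0L(\vt)\}\le\ell\bigr\},
\]
so that $\cK_m=\R^{\np}$. Then, with probability at least $1-\delta$, for all $\vt\in\cK_\ell$ and all variances $(\sigma_i^2)$ simultaneously,
\begin{equation}\label{eq:main}
\err_m(\vt)+\frac{\pen(\vt)}{T}\le C\Bigl(\frac{\Lambda+\pen(\vt^0)+\eta(\vt)}{T}+b_m\Bigr).
\end{equation}
If moreover $C_0L(\vt)\le m$, then \eqref{eq:main} holds with $\err_\infty$ in place of $\err_m$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The integer $\ell$ belongs to the analysis and not to the estimator. With $\ell=m$ the theorem covers the unconstrained fit. Condition~\eqref{eq:size} is then linear in $d$, so the RLS error per series can be small even when $T\ll\np$. If the true and fitted moving-average radii are at most $\bar\rho$, we may take $\ell=\min\{m,\lceil C_0rd/(1-\bar\rho)\rceil\}$, which gives
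\[
\Lambda\le C\np+qd\log\tfrac1{1-\bar\rho}+\log(1/\delta).
\]
The term $\pen(\vt^0)$ is the price of shrinkage. It is $O(\np)$ if, for example, the true PAR matrices have bounded operator norms and all $\sigma_i^2\ge1/d$.

\begin{remark}[Comparison with the earlier theorem]
Fix the model and $B$ as in~\eqref{eq:old}. By compactness, $\ell:=\lceil C_0\sup_{K_B}L\rceil$ is finite. Choose $m_1\ge\ell$ with $\bar b_{m_1}\le c$. The conditions attached to~\eqref{eq:old} then imply those of Theorem~\ref{thm:main}, for large $T_0$ and small $c'$. On $K_B$ both $\pen$ and $\Xi_\infty$ are bounded, so $\tr\Xi_\infty$ and $\log\det(I+\Xi_\infty)$ are comparable. Also $b_m=O(\rho_*^{2m})$. Theorem~\ref{thm:main} therefore yields~\eqref{eq:old} over its whole range, with the factor $\log T$ deleted.
\end{remark}

The left side of~\eqref{eq:main} controls the penalty of the fit, and the penalty in turn controls its memory. This removes the dependence of $\Lambda$ on $\ell$.

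\begin{corollary}[Ridge penalty in place of compactness]\label{cor:ridge}
If all variances are at most $\sigma_{\max}^2$, then Theorem~\ref{thm:main} holds, with new values of $C,c$ depending only on $\kappa$, when $\Lambda$ is replaced by
\[
\np+q^2d\log(2+\sigma_{\max}^2q^2d)+\log(1/\delta).
\]
For bounded $q$ and $\sigma_{\max}$ this is $O(\np+\log(1/\delta))$, uniformly in $d,p,m$ and $T$.
\end{corollary}

\begin{corollary}[Parametric rate without constraints]\label{cor:fixed}
Fix a model satisfying Assumption~\ref{ass}, the orders, $\nu_0\ge0$ and $\Psi_0\succ0$, and let the variances lie in a fixed compact subset of $(0,\infty)$. Suppose that $m\to\infty$, $m\le T/2$ and $Tb_m=O(1)$. Let $\hat\vt$ minimize either loss over all of $\R^{\np}$, up to an error $O_P(1)$. Then $\hat\vt=O_P(1)$ and
\[
\sum_{j\ge1}\|\Pi_j(\hat\vt)-\Pi_j^0\|_F=O_P(T^{-1/2}).
\]
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:ridge}. The condition $Tb_m=O(1)$ holds if $m\ge\log T/(2\log(1/\rho_0))$ for some $\rho_0\in(\spr(\cC_{\Theta^0}),1)$. For the summed norm, \citet{paulin2026} obtain $O_P(T^{-1/2}\log T)$ on a compact set, together with a lower bound of order $T^{-1/2}$. Corollary~\ref{cor:fixed} closes that gap.

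\section{Optimality of the rate}\label{sec:optimality}

Let $\cK:=\{\vt:\|A_\vt\|_\infty\le2,\ \|A_\vt^{-1}\|_\infty\le2\}$. Let $\mathcal P$ be the class of Gaussian VARMA$(p,q)$ processes with $\Sigma=I$, $\vt^0\in\cK$ and $b_m\le\np/T$. Its members satisfy Assumption~\ref{ass} with $\kappa=4$, and truncating them at lag $m$ costs no more than the parametric rate. Put
\[
\Lambda^\star:=\np+\min(p,q)\,d\log(m/r).
\]

\begin{theorem}[Minimax rate]\label{thm:minimax}
There are absolute constants $C,c>0$ such that the following hold whenever $r\le m\le T/2$, $\delta\in(0,1/2)$ and $m(d+\log(m/\delta))\le cT$.
\begin{enumerate}
\item[(i)] Let $\hat\vt$ minimize $\frac12\tr R$ to within $1$, over $\R^{\np}$ if $q\le p$ and over $\cK$ if $q>p$. Let $(\hat\Pi_j)$ be its truncated model. Then
\[
\sup_{\mathcal P}\PP\Bigl(\sum_{j\ge1}\|\hat\Pi_j-\Pi_j^0\|_F^2>C\,\frac{\Lambda^\star+\log(1/\delta)}{T}\Bigr)\le\delta .
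\]
\item[(ii)] If $\min(p,q)d\ge2$, every estimator $(\hat\Pi_j)$ satisfies
\[
\sup_{\mathcal P}\PP\Bigl(\sum_{j\ge1}\|\hat\Pi_j-\Pi_j^0\|_F^2\ge c\,\frac{\Lambda^\star}{T}\Bigr)\ge\frac14 .
\]
If $\min(p,q)d=1$, this holds with $\np$ in place of $\Lambda^\star$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. The logarithmic term is the cost of locating the frequencies of nearly cancelling roots close to the unit circle. The rate in Theorem~\ref{thm:main} with $\ell=m$ is thus optimal when $\log(m/r)=O(d)$. It is also optimal when $q=O(p)$ and $\min(p,q)d\ge2$.

\section*{Conclusion}

The RLS and JMAP estimators remain accurate when the dimension and the orders grow, and they need no compact feasible set. Their error is governed by the number of parameters plus one logarithm per moving-average root, and in general both terms are necessary. Some limits remain. As in the earlier theorem, the optimization error $\eta$ enters the bound, and we do not show that a local method makes it small. In growing dimension the guarantee concerns the fitted truncated model, and it extends to the fitted coefficients beyond lag $m$ only when $m\ge C_0L(\hat\vt)$. The bounds of Theorem~\ref{thm:minimax} do not always match in the scalar case with $\min(p,q)=1$.

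\begin{thebibliography}{99}\small
\bibitem[Ansley and Kohn(1986)]{ansley1986} C.~F. Ansley and R.~Kohn. A note on reparameterizing a vector autoregressive moving average model to enforce stationarity. \emph{J. Stat. Comput. Simul.}, 24:99--106, 1986.
\bibitem[Basu and Michailidis(2015)]{basu2015} S.~Basu and G.~Michailidis. Regularized estimation in sparse high-dimensional time series models. \emph{Ann. Statist.}, 43:1535--1567, 2015.
\bibitem[Buchholz(2001)]{buchholz2001} A.~Buchholz. Operator Khintchine inequality in non-commutative probability. \emph{Math. Ann.}, 319:1--16, 2001.
\bibitem[Dacunha-Castelle and Gassiat(1999)]{dacunha1999} D.~Dacunha-Castelle and E.~Gassiat. Testing the order of a model using locally conic parametrization: population mixtures and stationary ARMA processes. \emph{Ann. Statist.}, 27:1178--1209, 1999.
\bibitem[Dunsmuir and Hannan(1976)]{dunsmuir1976} W.~Dunsmuir and E.~J. Hannan. Vector linear time series models. \emph{Adv. Appl. Probab.}, 8:339--364, 1976.
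\bibitem[Haagerup and Thorbj{\o}rnsen(1999)]{haagerup1999} U.~Haagerup and S.~Thorbj{\o}rnsen. Random matrices and $K$-theory for exact $C^*$-algebras. \emph{Doc. Math.}, 4:341--450, 1999.
\bibitem[Hannan(1982)]{hannan1982} E.~J. Hannan. Testing for autocorrelation and Akaike's criterion. \emph{J. Appl. Probab.}, 19A:403--412, 1982.
\bibitem[Hannan and Deistler(2012)]{hannan2012} E.~J. Hannan and M.~Deistler. \emph{The Statistical Theory of Linear Systems}. SIAM, 2012.
\bibitem[Heaps(2023)]{heaps2023} S.~E. Heaps. Enforcing stationarity through the prior in vector autoregressions. \emph{J. Comput. Graph. Statist.}, 32:74--83, 2023.
\bibitem[Lee(2022)]{lee2022} H.~Lee. Improved rates for prediction and identification of partially observed linear dynamical systems. In \emph{Algorithmic Learning Theory}, 2022. arXiv:2011.10006.
\bibitem[Liaw et~al.(2017)]{liaw2017} C.~Liaw, A.~Mehrabian, Y.~Plan and R.~Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}. Springer, 2017. arXiv:1603.00897.
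\bibitem[Ostrovskii(2024)]{ostrovskii2024} D.~M. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383, 2024.
\bibitem[Paulin and Elvira(2026)]{paulin2026} D.~Paulin and V.~Elvira. Scalable estimation of VARMA models. arXiv:2608.06340, 2026.
\bibitem[Peller(2003)]{peller2003} V.~V. Peller. \emph{Hankel Operators and Their Applications}. Springer, 2003.
\bibitem[Rudelson and Vershynin(2013)]{rudelson2013} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.}, 18(82):1--9, 2013.
\bibitem[Stamouli et~al.(2024)]{stamouli2024} C.~Stamouli, I.~Ziemann and G.~J. Pappas. Rate-optimal non-asymptotics for the quadratic prediction error method. arXiv:2404.07937, 2024.
\bibitem[Tsybakov(2009)]{tsybakov2009} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Walsh(1935)]{walsh1935} J.~L. Walsh. \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}. AMS, 1935.
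\bibitem[Wilms et~al.(2023)]{wilms2023} I.~Wilms, S.~Basu, J.~Bien and D.~S. Matteson. Sparse identification and estimation of large-scale vector autoregressive moving averages. \emph{J. Amer. Statist. Assoc.}, 118:571--582, 2023.
\bibitem[Zheng(2022)]{zheng2022} Y.~Zheng. An interpretable and efficient infinite-order vector autoregressive model for high-dimensional time series. arXiv:2209.01172, 2022.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

In this appendix $C$ depends only on $\kappa$ and may change from line to line. The constant $c$ of the theorem is chosen last.

By Assumption~\ref{ass}(iii), any stack of $Z_t$ at distinct times has covariance between $\kappa^{-1}I$ and $\kappa I$. Since $a_t=Z_t-\sum_j\Pi_j^0Z_{t-j}$ and $\Sigma\preceq\mathrm{Cov}(Z_t)$, it follows that $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. Then (iii) gives $\|A^0\|_\infty\le\kappa$.

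\subsection{Preliminaries}

We use two published inequalities. The first is the Hanson--Wright inequality \citep{rudelson2013}, extended to infinite sums by an $L^2$ limit. Let $Y$ be a finite vector of linear combinations of the $\xi_{t,i}$, with covariance $\Gamma$. For a fixed matrix $Q$, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:HW}
|Y^\top QY-\E Y^\top QY|\le C\bigl(\|\Gamma^{1/2}Q\Gamma^{1/2}\|_F\sqrt x+\|\Gamma^{1/2}Q\Gamma^{1/2}\|\,x\bigr).
\end{equation}
For $Q=I$ this gives $\|Y\|^2\le C(\tr\Gamma+\|\Gamma\|x)$.

The second is Talagrand's majorizing measure theorem, in the form of \citet[Theorem~4.1]{liaw2017}. The Gaussian width of a set $\mathcal S$ is $w(\mathcal S):=\E\sup_{F\in\mathcal S}\langle G,F\rangle$, where $G$ has independent $N(0,1)$ entries. Suppose that $\PP(|\langle Y,F\rangle|>u)\le2\exp(-u^2/(v^2\|F\|_F^2))$ for all $F$ and $u>0$. If $\mathcal S$ contains $0$ and lies in the Frobenius ball of radius $t$ about $0$, then for $x\ge1$, with probability at least $1-e^{-x}$,
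\begin{equation}\label{eq:MM}
\sup_{F\in\mathcal S}|\langle Y,F\rangle|\le Cv\bigl(w(\mathcal S)+t\sqrt x\bigr).
\end{equation}

Call a finite or infinite sequence $(F_j)_{j\ge1}$ of real $d\times d$ matrices \emph{recurrent} if $F_j=B_1\cC^{j-p-1}B_2$ for all $j>p$, for some real $B_1,B_2$ and some $\cC\in\R^{2qd\times2qd}$. By~\eqref{eq:real}, $(\Delta_j(\vt))$ is recurrent with $\cC=\mathrm{diag}(\cC_{\Theta(\vt)},\cC_{\Theta^0})$. Recurrence is preserved by passing to a block of consecutive terms, and by multiplying all terms on the left by one $d\times d$ matrix. We identify a finite sequence with the block row $[F_1,\dots,F_h]$.

The next lemma replaces the net argument behind~\eqref{eq:old}. Hankel matrices with power weights are a classical tool in rational approximation \citep{peller2003}. Step~3 follows the pairing arguments of \citet{haagerup1999} and \citet{buchholz2001}.

\begin{lemma}[Width of recurrent sequences]\label{lem:width}
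Let $\ell\ge\max(h,r)$. The set of recurrent sequences of length $h$ with $\|F\|_F\le1$ has Gaussian width at most $C\sqrt{\np+qd\log(\ell/r)}$, where $C$ is absolute.
\end{lemma}

\begin{proof}
\emph{Step 1 (two Hankel matrices).} The first $p$ terms contribute at most $\sqrt{pd^2}$. Discard them and relabel, so that $F_j=B_1\cC^{j-1}B_2$ for $1\le j\le h$. Put $n:=2qd$ and $g:=\lceil h/2\rceil$. The block Hankel matrix $(F_{i+j-1})_{i,j\le g}$ has rank at most $n$. So does that of the reversed sequence, because
\[
F_{h+2-i-j}=(B_1\cC^{g-i})\,\cC^{h+1-2g}\,(\cC^{g-j}B_2).
\]
The last $h-g\le g$ terms of $F$ are the first terms of the reversed sequence. It therefore suffices to bound $\E\sup_F\sum_{s\le g'}\langle G_s,F_s\rangle$ for $g'\le g$. Here the $G_s$ are independent standard Gaussian matrices, and the supremum is over all $F$ with $\|F\|_F\le1$ whose Hankel matrix has rank at most $n$.

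\emph{Step 2 (weights).} Define
\[
\mathcal H:=\bigl((ij)^{-1/4}F_{i+j-1}\bigr)_{i,j\le g},\qquad
H_s:=\frac1s\sum_{i+j=s+1}(ij)^{1/4}e_ie_j^\top\in\R^{g\times g},\qquad
\mathcal G:=\sum_{s\le g'}H_s\otimes G_s .
\]
Then $\langle\mathcal G,\mathcal H\rangle=\sum_{s\le g'}\langle G_s,F_s\rangle$, and $\mathcal H$ has rank at most $n$. Also $\|\mathcal H\|_F\le2$, since
\[
\sum_{i+j=s+1}(ij)^{-1/2}\le2\sqrt{\tfrac2{s+1}}\sum_{i\le(s+1)/2}i^{-1/2}\le4 .
\]
Von Neumann's trace inequality and H\"older's inequality give, for each integer $k\ge1$,
\begin{equation}\label{eq:schatten}
\langle\mathcal G,\mathcal H\rangle\le2\sqrt n\,\bigl(n^{-1}\tr(\mathcal G\mathcal G^\top)^k\bigr)^{1/(2k)} .
\end{equation}
Each $H_s$ is symmetric, and $\sum_sH_s^2$ is diagonal with $i$th entry at most $\sqrt i\sum_{s\ge i}s^{-3/2}\le3$.

\emph{Step 3 (moments).} By Wick's formula,
\[
\E\tr(\mathcal G\mathcal G^\top)^k=\sum_\pi w_\pi\,\tr\sum_{s\sim\pi}H_{s_1}\cdots H_{s_{2k}} .
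\]
Here $\pi$ runs over the pairings of $\{1,\dots,2k\}$, and $s\sim\pi$ means that paired indices are equal. The weight $w_\pi\ge0$ counts the row and column labels compatible with $\pi$, so that $\sum_\pi w_\pi=\E\tr(G_1G_1^\top)^k$.

Fix $\pi$ and give each pair its own auxiliary tensor factor $\R^{g'}$. At the left position of a pair place $\sum_sH_s\otimes e_1e_s^\top$, and at its right position place $\sum_sH_s\otimes e_se_1^\top$, both acting as the identity on the other auxiliary factors. Each of these $2k$ operators has norm $\|\sum_sH_s^2\|^{1/2}\le\sqrt3$. Their product is $(\sum_{s\sim\pi}H_{s_1}\cdots H_{s_{2k}})\otimes(e_1e_1^\top)^{\otimes k}$. The inner sum thus has norm at most $3^k$, and
\[
\E\tr(\mathcal G\mathcal G^\top)^k\le g\,3^k\,d\,\E\|G_1\|^{2k}\le\ell d\,\bigl(C(d+k)\bigr)^k .
\]
The last step uses $\E\|G_1\|\le2\sqrt d$ and Gaussian concentration.

Take $k=\lceil\log(1+\ell d/n)\rceil$ in~\eqref{eq:schatten} and apply Jensen's inequality. The expected supremum is at most $C\sqrt{qd(d+\log(2\ell/q))}$. Finally, $qd\log(2\ell/q)\le qd\log(\ell/r)+2rd$.
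\end{proof}

The next lemma bounds the tail of a recurrent sequence relative to its head. It rests on the growth estimate for rational functions of \citet{walsh1935}. Fix
\[
\epsilon:=1/(16\kappa),\qquad C_0:=4\log(2e^4/\epsilon^2).
\]

\begin{lemma}[Relative decay]\label{lem:decay}
Let $(F_j)_{j\ge1}$ be recurrent with $\spr(\cC)\le\rho<1$, and put $L:=rd/(1-\rho)$. Then
\begin{equation}\label{eq:decay}
\sum_je^{j/(4L)}F_jF_j^\top\preceq e^4\sum_jF_jF_j^\top .
\end{equation}
If $\ell\ge C_0L$, then $\sum_{j>k\ell}F_jF_j^\top\preceq\epsilon^{2k}\sum_{j\le\ell}F_jF_j^\top$ for every integer $k\ge1$.
\end{lemma}

\begin{proof}
Let $n:=2rd$ and $u\in\R^d$. Each entry $f$ of $\sum_ju^\top F_jz^j$ has the form $P(z)/\prod_{i=1}^n(1-\lambda_iz)$, where $\deg P\le n$ and the $\lambda_i$ are the eigenvalues of $\cC$, padded with zeros. Write $f=bg$ with
\[
b(z):=\prod_{i=1}^n\frac{z-\bar\lambda_i}{1-\lambda_iz},\qquad g(z):=\frac{P(z)}{\prod_i(z-\bar\lambda_i)} .
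\]
Put $\zeta:=1+1/(4L)=1+(1-\rho)/(2n)$, so that $1-\rho\zeta\ge(1-\rho)/2$. On $|z|=\zeta$, the $i$th factor of $b$ has modulus at most
\[
\frac{\zeta-|\lambda_i|}{1-|\lambda_i|\zeta}=1+\frac{(\zeta-1)(1+|\lambda_i|)}{1-|\lambda_i|\zeta}\le1+\frac2n ,
\]
so $|b|^2\le e^4$ there. The function $g$ is analytic on $|z|\ge1$, including infinity. Its mean square on $|z|=\zeta$ is therefore at most its mean square on $|z|=1$, where $|g|=|f|$. By Parseval's identity, $\sum_j\zeta^{2j}|f_j|^2\le e^4\sum_j|f_j|^2$. Summing over the entries and using $\zeta^2\ge e^{1/(4L)}$ gives~\eqref{eq:decay}.

If $\ell\ge C_0L$, then \eqref{eq:decay} bounds the sum over $j>k\ell$ by $\epsilon^{2k}/2$ times the full sum. The case $k=1$ shows that the full sum is at most twice the sum over $j\le\ell$.
\end{proof}

\begin{lemma}[Lagged design]\label{lem:design}
Let $h\le N$, and let the columns of $X\in\R^{hd\times N}$ be the stacks $(Z_{t-1};\dots;Z_{t-h})$ at $N$ consecutive times. For $x\ge1$ and $y:=d+\log h+x$, with probability at least $1-e^{-x}$,
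\[
\|XX^\top-\E XX^\top\|\le C\bigl(\sqrt{Nhy}+hy\bigr).
\]
\end{lemma}

\begin{proof}
For a finite interval $J$ of times, set $Z_t$ to zero outside $J$, and let $\cT_J$ be the sum over all $t\in\mathbb Z$ of the outer products of the resulting stacks. This matrix is block Toeplitz. Hence $\|\cT_J-\E\cT_J\|$ is at most the supremum, over $\omega\in\R$ and unit $u\in\mathbb C^d$, of $|\psi(u,\omega)-\E\psi(u,\omega)|$, where
\[
\psi(u,\omega):=\sum_{s,t\in J,\ |s-t|<h}e^{\ii(t-s)\omega}(u^*Z_t)(Z_s^\top u).
\]
This is a real-valued quadratic form in $(Z_t)_{t\in J}$. Its matrix has operator norm at most $2h$ and squared Frobenius norm at most $2h|J|$.

At the cost of a factor of four, we may restrict $u$ to a $1/4$-net with at most $9^{2d}$ points and $\omega$ to $7h$ equally spaced points. The second reduction uses Bernstein's inequality for trigonometric polynomials of degree less than $h$. By~\eqref{eq:HW} and a union bound, $\|\cT_J-\E\cT_J\|\le C(\sqrt{|J|hy}+hy)$ with probability at least $1-e^{-x}/3$.

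Apply this to the interval $J$ of the $N+h-1$ times that occur in $X$, and to the intervals $J'$ and $J''$ of its first and last $h-1$ times. Each nonzero stack of $\cT_J$ that is not a column of $X$ is a stack of $\cT_{J'}$ or $\cT_{J''}$. Thus $0\preceq\cT_J-XX^\top\preceq\cT_{J'}+\cT_{J''}$. Since $\|\E\cT_{J'}\|$ and $\|\E\cT_{J''}\|$ are at most $2h\kappa$, the claim follows.
\end{proof}

\subsection{Decomposition and high-probability events}\label{app:events}

Let $X$, $E$ and $W$ be the matrices whose columns, for $t=m+1,\dots,T$, are respectively
\[
(Z_{t-1};\dots;Z_{t-m}),\qquad a_t,\qquad w_t:=\sum_{j>m}\Pi_j^0Z_{t-j}.
\]
With $\Delta:=[\Delta_1,\dots,\Delta_m]$, $V:=\Delta X$ and $U:=E+W$, we have the decomposition used by \citet{paulin2026},
\[
R(\vt)=(U-V)(U-V)^\top,\qquad R(\vt^0)=UU^\top .
\]
Put $x:=\log(10/\delta)$ and $\gamma^2:=\ell(d+\log\ell+x)/N$, so that $\gamma^2\le Cc$ by~\eqref{eq:size}. We may assume that $\cK_\ell$ is nonempty. We show that, with probability at least $1-\delta$, the following hold for all $\vt\in\cK_\ell$ and all $Q\in\R^{d\times d}$:
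\begin{itemize}
\item[(U1)] $VV^\top\succeq\frac{N}{16\kappa}\,\Xi_m$ and $\frac{N}{2\kappa}I\preceq EE^\top\preceq2\kappa NI$.
\item[(U2)] $|\langle QV,E\rangle|\le C\sqrt\Lambda\,\|QV\|_F$.
\item[(U3)] $\|EP\|\le C\gamma\sqrt N$, where $P$ is the orthogonal projector onto the row space of $V$.
\item[(U4)] $\|W\|_F^2\le C(Tb_m+x)$ and $\|W\|^2\le CN(\bar b_m+\gamma^2)$.
\end{itemize}

Cut the lags $1,\dots,m$ into consecutive blocks of length $\ell$, the last possibly shorter. Let $\Delta^{(k)}$ and $X^{(k)}$, for $k\ge0$, be the corresponding parts of $\Delta$ and $X$. Then $V=\sum_k\Delta^{(k)}X^{(k)}$. For $\vt\in\cK_\ell$ and every matrix $Q$ with $d$ columns,
\begin{equation}\label{eq:blocks}
\|Q\Delta^{(k)}\|_F\le\epsilon^k\|Q\Delta^{(0)}\|_F .
\end{equation}
Indeed, there is only one block if $\ell=m$, and Lemma~\ref{lem:decay} applies otherwise.

\paragraph{Proof of (U1).}
Apply Lemma~\ref{lem:design} to $X^{(k)}$ with $x+k$ in place of $x$, and call the resulting event $\mathcal E_k$. On $\mathcal E_k$ the deviation is at most $C\gamma N(1+k)$. For small $c$ this gives $\|X^{(k)}\|^2\le2\kappa N(1+k)$, and on $\mathcal E_0$ also $X^{(0)}X^{(0)\top}\succeq\frac N{2\kappa}I$. Since $\sum_{k\ge1}\epsilon^k\sqrt{1+k}\le4\epsilon$, inequality~\eqref{eq:blocks} yields
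\begin{equation}\label{eq:lower}
\|QV\|_F\ge\sqrt N\Bigl(\frac1{\sqrt{2\kappa}}-4\epsilon\sqrt{2\kappa}\Bigr)\|Q\Delta^{(0)}\|_F
=\sqrt{\frac N{8\kappa}}\,\|Q\Delta^{(0)}\|_F\ge\sqrt{\frac N{16\kappa}}\,\|Q\Delta\|_F .
\end{equation}
Taking $Q$ to be a row vector proves the first claim. The second is Lemma~\ref{lem:design} with $h=1$, applied to the white noise $(a_t)$, which also satisfies Assumption~\ref{ass}.

\paragraph{Proof of (U2) and (U3).}
The column of $X$ at time $t$ is a function of the innovations before $t$, and $\E e^{\langle v,a_t\rangle}\le e^{\kappa^2\|v\|^2/2}$. Successive conditioning gives, for deterministic $F$ and $s\in\R$,
\begin{equation}\label{eq:mart}
\E\exp\bigl(s\langle FX,E\rangle-\tfrac12s^2\kappa^2\|FX\|_F^2\bigr)\le1 .
\end{equation}
Let $G^{(k)}:=EX^{(k)\top}\mathbf 1_{\mathcal E_k}$. Apply~\eqref{eq:mart} to $F$ supported on block $k$, and use the bound on $\|X^{(k)}\|$. Markov's inequality shows that $G^{(k)}$ satisfies the hypothesis of~\eqref{eq:MM} with $v^2=4\kappa^3N(1+k)$.

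We use~\eqref{eq:MM} at level $x+k$ for two sets. One is the set of Lemma~\ref{lem:width}. The other consists of the matrices of rank at most one and norm at most one, and has width at most $2\sqrt{\ell d}$. We obtain
\[
|\langle G^{(k)},F\rangle|\le C(1+k)\sqrt{N\Lambda}\,\|F\|_F\ \text{ for all recurrent }F,\qquad
\|G^{(k)}\|\le C(1+k)\gamma N .
\]
Each $Q\Delta^{(k)}$ is recurrent, and $\langle QV,E\rangle=\sum_k\langle G^{(k)},Q\Delta^{(k)}\rangle$ on $\bigcap_k\mathcal E_k$. Summing with~\eqref{eq:blocks} and then using~\eqref{eq:lower} gives (U2). In the same way, for $u\in\R^d$,
\[
\|EV^\top u\|\le\sum_k\|G^{(k)}\|\,\|\Delta^{(k)\top}u\|\le C\gamma N\|\Delta^{(0)\top}u\|\le C\gamma\sqrt N\,\|V^\top u\| ,
\]
which is (U3).

\paragraph{Proof of (U4).}
Let $\beta:=\|\sum_{j>m}\Pi_j^0z^j\|_\infty$. We claim that $\beta^2\le C(1+\ell\bar b_m)$.

If $\ell<m$, then $C_0L(\vt^0)\le\ell$ because $\cK_\ell$ is nonempty. Apply Lemma~\ref{lem:decay} to $(\Pi^0_{m+j})_{j\ge1}$, and the Cauchy--Schwarz inequality on blocks of length $\ell$. This gives $\beta\le\sum_{k\ge0}\epsilon^k\sqrt{\ell\bar b_m}$.

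If $\ell=m$, use the de la Vall\'ee Poussin weights $v_j:=2(1-\frac j{2m})_+-(1-\frac jm)_+$. They lie in $[0,1]$ and equal one for $j\le m$, so
\[
\sum_{j>m}\Pi_j^0z^j=\sum_{j\ge1}(1-v_j)\Pi_j^0z^j+\sum_{m<j<2m}v_j\Pi_j^0z^j .
\]
Fej\'er means do not increase the supremum norm, so the first sum has norm at most $4\|A^0\|_\infty\le4\kappa$. The second has norm at most $\sqrt{m\bar b_m}$. The claim follows.

The stacked vector $(w_t)$ has covariance of norm at most $\kappa\beta^2$, and $\E w_tw_t^\top\preceq\kappa\sum_{j>m}\Pi_j^0\Pi_j^{0\top}$. Apply~\eqref{eq:HW} to this vector, and to $W^\top u$ for $u$ in a $1/2$-net of the unit sphere with at most $5^d$ points. With probability at least $1-4e^{-x}$,
\[
\|W\|_F^2\le C(Nb_m+\beta^2x),\qquad\|W\|^2\le C\bigl(N\bar b_m+\beta^2(d+x)\bigr).
\]
Since $\ell(d+x)\le\gamma^2N$, (U4) follows.

The total failure probability is at most $3\sum_{k\ge0}e^{-x-k}+5e^{-x}\le\delta$. None of the events involves the variances $\sigma_i^2$. By (U2), (U4) and $x\le C\Lambda$, we also have
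\begin{equation}\label{eq:cross}
|\langle QV,U\rangle|\le C\sqrt{\Lambda+Tb_m}\;\|QV\|_F\qquad\text{for all }Q\in\R^{d\times d}.
\end{equation}

\subsection{Proof for the RLS estimator}

By~\eqref{eq:cross} with $Q=I$,
\[
\eta(\vt)+\pen(\vt^0)-\pen(\vt)\ge\tfrac12\|V\|_F^2-\langle V,U\rangle\ge\tfrac14\|V\|_F^2-C(\Lambda+Tb_m).
\]
Now (U1) and $N\ge T/2$ give~\eqref{eq:main}. If $C_0L(\vt)\le m$, then Lemma~\ref{lem:decay} gives $\Xi_\infty\preceq2\,\Xi_m$, which proves the last assertion of the theorem. \qed

\subsection{Proof for the JMAP estimator}

Bounding the cross term in operator norm would lose a power of $d$. We instead apply~\eqref{eq:cross} with a random matrix $Q$, which is allowed because that inequality is uniform in $Q$.

\emph{Step 1 (normalization).} Let $S:=\Psi_0+UU^\top$. By (U4) and $\bar b_m\le c$, we have $\|W\|\le C\sqrt{cN}$. For small $c$, (U1) then gives $\frac N{8\kappa}I\preceq S\preceq CNI$. Define
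\[
D:=S^{-1/2}V,\quad Y:=S^{-1/2}UP,\quad M:=I+DD^\top,\quad H:=M^{-1/2}(DY^\top+YD^\top)M^{-1/2}.
\]
By (U3), $\|Y\|\le C\sqrt c\le1/4$. Since $VP=V$,
\[
S^{-1/2}\bigl(\Psi_0+R(\vt)\bigr)S^{-1/2}=M^{1/2}(I-H)M^{1/2}.
\]
With $\mathcal D:=\log\det M$, it follows that
\begin{equation}\label{eq:logdet}
\log\det\bigl(\Psi_0+R(\vt)\bigr)-\log\det S=\mathcal D+\log\det(I-H).
\end{equation}

\emph{Step 2 (second-order term).} We have $\|M^{-1/2}D\|\le1$. Also $\|M^{-1/2}D\|_F^2\le\mathcal D$, because $\lambda/(1+\lambda)\le\log(1+\lambda)$ for $\lambda\ge0$. Hence $\|H\|\le1/2$ and $\|H\|_F^2\le\mathcal D/4$. The inequality $\log(1-u)\ge-u-u^2$, valid for $|u|\le1/2$, gives
\[
\log\det(I-H)\ge-\tr H-\mathcal D/4 .
\]

\emph{Step 3 (first-order term).} Take $Q:=S^{-1/2}M^{-1}S^{-1/2}$. Then $\tr H=2\langle QV,U\rangle$ and $\|QV\|_F=\|S^{-1/2}M^{-1}D\|_F\le C\sqrt{\mathcal D/N}$. By~\eqref{eq:cross},
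\[
|\tr H|\le C\sqrt{\mathcal D\,(\Lambda/T+b_m)}\le\mathcal D/4+C(\Lambda/T+b_m).
\]
Thus \eqref{eq:logdet} is at least $\mathcal D/2-C(\Lambda/T+b_m)$. Since $T/4\le(\nu_0+N)/2\le T$,
\[
\eta(\vt)+\pen(\vt^0)-\pen(\vt)\ge T\mathcal D/8-C(\Lambda+Tb_m).
\]

\emph{Step 4 (conclusion).} By $S\preceq CNI$ and (U1), there is $c_1\in(0,1]$, depending only on $\kappa$, with
\[
\mathcal D=\log\det(I+V^\top S^{-1}V)\ge\log\det(I+c_1\Xi_m)\ge c_1\log\det(I+\Xi_m).
\]
The last step uses concavity. This proves~\eqref{eq:main}. If $C_0L(\vt)\le m$, then $\log\det(I+\Xi_\infty)\le\log\det(I+2\,\Xi_m)\le2\log\det(I+\Xi_m)$. \qed

\section{Proofs of Corollaries~\ref{cor:ridge} and~\ref{cor:fixed}}\label{app:ridge}

\subsection{The invertibility margin in PAR coordinates}

We use the lattice factorization established by \citet[Appendix~A, Steps~1--3]{paulin2026}. Let $\Theta$ have PAR matrices $M_1,\dots,M_q$. There are matrices $P_s$ with $\|P_s\|^2=\|M_s\|^2/(1+\|M_s\|^2)$, Cholesky factors $\Omega_s$ of $I-P_sP_s^\top$, and matrix functions $O_s$ with $\|O_s\|_\infty\le1$, such that $\Theta=\alpha_q$, where
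\begin{equation}\label{eq:lattice}
\alpha_0=\Omega_1\cdots\Omega_q,\qquad \alpha_s(z)=\Omega_s^{-1}\bigl(I-zP_sO_s(z)\bigr)\alpha_{s-1}(z).
\end{equation}
The same holds for $\Phi$, with $p$ in place of $q$.

\begin{lemma}\label{lem:margin}
With $\mu:=1+\|\vt\|^2$, the polynomials of $\vt$ satisfy
\[
\|\Phi\|_\infty\le(2\sqrt\mu)^p,\quad \|\Theta\|_\infty\le(2\sqrt\mu)^q,\quad \|\Theta^{-1}\|_\infty\le(2\mu^{3/2})^q,\quad \frac1{1-\spr(\cC_\Theta)}\le(2\mu)^{3q}.
\]
\end{lemma}

\begin{proof}
We have $\|\Omega_s\|\le1$, $\|\Omega_s^{-1}\|\le\sqrt\mu$ and $(1-\|P_s\|)^{-1}\le2\mu$. The first three bounds follow from~\eqref{eq:lattice}, and so $\chi:=\|\Theta\|_\infty\|\Theta^{-1}\|_\infty\le(2\mu)^{2q}$.

Suppose that $\rho:=\spr(\cC_\Theta)>0$. Then $\Theta(z_0)$ is singular for some $z_0$ with $|z_0|=1/\rho$. Bernstein's inequality and the maximum principle give $\|\Theta'(z)\|\le q|z|^{q-1}\|\Theta\|_\infty$ for $|z|\ge1$. Integrating along a ray,
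\[
1/\|\Theta^{-1}\|_\infty\le\|\Theta(z_0)-\Theta(\rho z_0)\|\le(\rho^{-q}-1)\|\Theta\|_\infty .
\]
Therefore $q(1-\rho)\ge1-\rho^q\ge1/(1+\chi)\ge1/(2\chi)$. The last bound follows from $2q\le2^q$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ridge}}

Apply Theorem~\ref{thm:main} at every integer $\ell'\in[r,\ell]$ with confidence parameter $\delta/\ell'^2$. This is allowed after dividing $c$ by three. Since $r\ge2$, the failure probabilities sum to at most $\delta$.

Given $\vt\in\cK_\ell$, take $\ell':=\min\{m,\lceil C_0L(\vt)\rceil\}$. Then $\ell'\in[r,\ell]$, $\vt\in\cK_{\ell'}$ and $\ell'/r\le2C_0d/(1-\rho(\vt))$. The corresponding $\Lambda$ is at most
\[
C\np+3qd\log\tfrac1{1-\rho(\vt)}+\log(1/\delta).
\]
Put $y:=\pen(\vt)+\pen(\vt^0)$, so that $\|\vt\|^2+\|\vt^0\|^2\le2\sigma_{\max}^2y$. By Lemma~\ref{lem:margin}, $\log\frac1{1-\rho(\vt)}\le3q\log(2+4\sigma_{\max}^2y)$. Thus \eqref{eq:main} gives, with $\tau:=Cq^2d$,
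\[
T\err_m(\vt)+\pen(\vt)\le C\bigl(\np+\log\tfrac1\delta+\pen(\vt^0)+\eta(\vt)+Tb_m\bigr)+\tau\log(2+4\sigma_{\max}^2y).
\]
The same holds for $\err_\infty$ when $C_0L(\vt)\le m$. Since $2+4\sigma_{\max}^2y\le(2+8\sigma_{\max}^2\tau)(1+y/(2\tau))$, the last term is at most $\tau\log(2+8\sigma_{\max}^2\tau)+y/2$. Moving $\pen(\vt)/2$ to the left completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:fixed}}

Implied constants may now depend on all the fixed quantities.

\emph{Step 1 (a preliminary bound).} We show that $\|\hat\vt\|^2=O_P(\log T)$. By Markov's inequality, $\|W\|_F^2=O_P(1)$, and $\|X\|_F+\|E\|_F\le T^2$ with probability tending to one. Also $R(\vt^0)/N\to\Sigma$ in probability. Comparing $\hat\vt$ with $\vt^0$ and using $R(\hat\vt)\succeq0$ gives $\pen(\hat\vt)=O_P(T\log T)$. Hence $\|\hat\vt\|\le T$ with probability tending to one.

On the ball $\|\vt\|\le T$, Lemma~\ref{lem:margin} bounds $\|\Phi\|_\infty$, $\|\Theta\|_\infty$ and $\|\Theta^{-1}\|_\infty$ by $T^{O(1)}$. For two models,
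\[
A-\tilde A=\Theta^{-1}\bigl\{(\Phi-\tilde\Phi)-(\Theta-\tilde\Theta)\tilde A\bigr\}.
\]
On that ball, $\Delta$ is therefore a bounded Lipschitz function of the coefficients of $(\Phi,\Theta)$, with constants $T^{O(1)}$. For unit $u\in\R^d$ put
\[
\phi(\vt,u):=2u^\top VE^\top u-\tfrac12\|V^\top u\|^2 .
\]
When $\|X\|_F+\|E\|_F\le T^2$, the supremum of $\phi$ over the ball and the sphere is within one of its maximum over a deterministic set of $T^{O(1)}$ points. At each point, \eqref{eq:mart} with $F=uu^\top\Delta$ and $s=1/(2\kappa^2)$ gives $\PP(\phi>y)\le e^{-y/(4\kappa^2)}$. Thus $\sup\phi=O_P(\log T)$.

Since $u^\top(R(\vt)-R(\vt^0))u\ge-\phi(\vt,u)-2\|W\|^2$, we obtain
\[
R(\hat\vt)\succeq R(\vt^0)-O_P(\log T)\,I .
\]
The data term of either loss is therefore at most $O_P(\log T)$ smaller at $\hat\vt$ than at $\vt^0$. For JMAP this uses $R(\vt^0)/N\to\Sigma\succ0$. It follows that $\pen(\hat\vt)=O_P(\log T)$.

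\emph{Step 2 (the rate).} Let $\ell:=\min\{m,\lfloor\sqrt T\rfloor\}$. For each fixed $\delta$, the hypotheses of Corollary~\ref{cor:ridge} hold for large $T$. By Step~1 and Lemma~\ref{lem:margin}, $\hat\vt\in\cK_\ell$ with probability tending to one. Corollary~\ref{cor:ridge} then gives $\pen(\hat\vt)=O_P(1)$, so $\hat\vt$ and $L(\hat\vt)$ are $O_P(1)$.

Since $m\to\infty$, the bound on $\err_\infty$ applies with probability tending to one. It gives $\tr\Xi_\infty(\hat\vt)=O_P(1/T)$ for both losses. Finally, by the Cauchy--Schwarz inequality and~\eqref{eq:decay},
\[
\Bigl(\sum_{j\ge1}\|\Delta_j(\hat\vt)\|_F\Bigr)^2\le e^4\tr\Xi_\infty(\hat\vt)\sum_{j\ge1}e^{-j/(4L(\hat\vt))}\le4e^4L(\hat\vt)\tr\Xi_\infty(\hat\vt),
\]
which is $O_P(1/T)$. \qed

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

All constants in this appendix are absolute.

\subsection{Upper bound}

If $q\le p$, apply Theorem~\ref{thm:main} with $\ell=m$ and $\pen=0$. Now let $q>p$. The series $A_\vt^{-1}=\Phi^{-1}\Theta$ is the autoregressive operator of a VARMA$(q,p)$ model. Let $\Delta'(\vt)$ list the coefficients of $A_\vt^{-1}-(A^0)^{-1}$ at lags $1,\dots,m$. This sequence is recurrent, with the roles of $p$ and $q$ exchanged.

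We have $A-\tilde A=A(\tilde A^{-1}-A^{-1})\tilde A$, and the coefficients of a product up to lag $m$ depend only on those of its factors up to lag $m$. For $\vt,\tilde\vt\in\cK$, the distances $\|\Delta(\vt)-\Delta(\tilde\vt)\|_F$ and $\|\Delta'(\vt)-\Delta'(\tilde\vt)\|_F$ are thus within a factor of four of each other. The Sudakov--Fernique inequality and Lemma~\ref{lem:width} give
\[
w\bigl(\{\Delta(\vt):\vt\in\cK,\ \|\Delta(\vt)\|_F\le t\}\bigr)\le Ct\sqrt{\Lambda^\star}.
\]

Work on the event of Appendix~\ref{app:events} with $\ell=m$. Put $\Lambda':=\Lambda^\star+x$ and $t_i:=2^i\sqrt{\Lambda'/T}$ for $i\ge0$. Apply~\eqref{eq:MM} to $G^{(0)}$ at radius $t_i$ and level $x+i$. Outside a further event of probability at most $\delta$,
\[
|\langle V,E\rangle|\le Ct_i\sqrt{T(\Lambda'+i)}\qquad\text{whenever }\vt\in\cK\text{ and }\|\Delta(\vt)\|_F\le t_i .
\]
At $\hat\vt$ we have $\frac14\|V\|_F^2\le\langle V,E\rangle+\|W\|_F^2+1$. Let $i$ be the least index with $\|\Delta(\hat\vt)\|_F\le t_i$. If $i\ge1$, then (U1), (U4) and $Tb_m\le\np$ give $4^i\le C2^i\sqrt{1+i}$. Hence $i\le C$, and $\|\Delta(\hat\vt)\|_F^2+b_m\le C\Lambda'/T$. Replacing $\delta$ by $\delta/2$ proves (i). \qed

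\subsection{Lower bound}

\emph{Step 1 (reduction to testing).} Let $\PP_A$ be the law of $Z_{1:T}$ for a Gaussian model with $\Sigma=I$ and $\|A^{\pm1}\|_\infty\le2$. Its covariance $\Gamma$ is block Toeplitz, with symbol $A^{-1}A^{-*}$ and spectrum in $[1/4,4]$. Its Kullback--Leibler divergence from white noise therefore satisfies
\begin{equation}\label{eq:KL}
\mathrm{KL}(\PP_A\,\|\,\PP_I)=\tfrac12\bigl(\tr(\Gamma-I)-\log\det\Gamma\bigr)\le C\|\Gamma-I\|_F^2\le CT\|A-I\|_2^2 .
\end{equation}
Suppose that $M\ge2$ members of $\mathcal P$ each have divergence at most $\frac1{10}\log M$ from $\PP_I$. Then every test among them errs with probability at least $1/4$ under one of them. This follows from Fano's inequality if $M\ge3$ and from Pinsker's inequality if $M=2$ \citep[Chapter~2]{tsybakov2009}. If their operators are at pairwise $\|\cdot\|_2$-distance at least $2t$, every estimator has squared error at least $t^2$ with that probability. We construct two such families. In both, $c_2$ is a small absolute constant.

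\emph{Step 2 (the term $\np$).} Let $g:=\max(p,q)$, $n_1:=gd^2\ge\np/2$ and $a^2:=c_2/T$. Consider $D(z)=a\sum_{j=1}^g\varepsilon_jz^j$, where the $\varepsilon_j$ are $d\times d$ matrices of signs. Hoeffding's inequality, with nets of directions and frequencies as in Lemma~\ref{lem:design}, shows that at least half of all sign patterns satisfy
\[
\|D\|_\infty\le Ca\sqrt{g(d+\log g)}\le1/4 .
\]
These patterns form a symmetric set. Starting from two opposite patterns, choose a maximal subset of it with pairwise Hamming distances above $n_1/4$. A Hamming ball of radius $n_1/4$ contains at most a fraction $e^{-n_1/8}$ of all patterns. The subset thus has size $M\ge\max(2,e^{n_1/8}/2)$, which implies $\log M\ge n_1/16$.

Take $A=I-D$ if $p\ge q$, and $A=(I+D)^{-1}$ otherwise. These models are stationary and invertible, with $\|A^{\pm1}\|_\infty\le2$ and $b_m\le\|A-I\|_2^2\le2c_2n_1/T$. They belong to $\mathcal P$, and by~\eqref{eq:KL} they meet the divergence condition for small $c_2$. Their pairwise squared distances are at least a constant times $a^2n_1$. This gives a lower bound of order $\np/T$.

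\emph{Step 3 (the logarithmic term: construction).} Now let $g:=\min(p,q)$, with $gd\ge2$. By Step~2 we may assume that $m/r\ge256$. Then $s:=\lfloor\sqrt{m/r}\rfloor\ge16$ and $\log s\ge\frac14\log(m/r)$.

The models are block diagonal. If $g\ge2$, take $d':=d$ scalar blocks and $h:=\lfloor g/2\rfloor$. If $g=1$, take $d':=\lfloor d/2\rfloor$ blocks of size two and $h:=1$, and let any remaining coordinate be white noise. In both cases $n_2:=hd'\ge gd/3$. Put
\[
J:=4hs,\qquad\varrho:=e^{-1/J},\qquad a^2:=\frac{c_2\log s}{JT}.
\]
Since $r\ge2h$, we have $Js\le2m\le T$. Separately for each block, choose $k_i\in\{(i-1)s+1,\dots,is\}$ for $i=1,\dots,h$, and define
\[
\lambda_i:=\varrho e^{2\pi\ii k_i/J},\qquad f(z)=\sum_{j\ge1}f_jz^j:=a\sum_{i=1}^h(-1)^i\frac{\lambda_iz}{1-\lambda_iz}.
\]
In a scalar block set $\Pi_j:=\operatorname{Re}f_j$. The resulting operator is a ratio of real polynomials of degree at most $2h\le g$, with denominator $\prod_i(1-\lambda_iz)(1-\bar\lambda_iz)$. In a block of size two, let $\Omega$ be the real matrix of multiplication by $\lambda_1$ on $\mathbb C=\R^2$, and set $\Pi_j:=-a\Omega^j$. The operator is then $(I-\Omega z)^{-1}(I-(1-a)\Omega z)$, which has orders $(1,1)$. In both cases the first entry of $\Pi_j$ is $\operatorname{Re}f_j$, we have $\|\Pi_j\|_F^2\le2|f_j|^2$, and $\|\sum_j\Pi_jz^j\|_\infty\le\|f\|_\infty$.

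\emph{Step 4 (membership in $\mathcal P$).} For $|z|=1$, the function $\omega\mapsto\varrho e^{\ii\omega}z/(1-\varrho e^{\ii\omega}z)$ is bounded by $\varrho/(1-\varrho)\le J$. Its total variation over a period is $2\pi\varrho/(1-\varrho^2)\le\pi J$. The $k_i$ increase and the signs alternate, so
\[
\|f\|_\infty\le(1+\pi)aJ\le5\sqrt{c_2}\le1/2 .
\]
By the maximum principle, $A$ is nonsingular on the closed disk and $\|A^{\pm1}\|_\infty\le2$. The models are therefore stationary and invertible.

The sequence $\varrho^{-j}f_j$ has period $J$, and its squared moduli sum to $a^2hJ$ over a period. Hence $\sum_{j>j_0}|f_j|^2\le2e^{-2j_0/J}a^2hJ$ for $j_0\ge0$. Summing over the blocks and using $2m/J\ge s$,
\begin{equation}\label{eq:energy}
\|A-I\|_2^2\le\frac{4c_2n_2\log s}{T},\qquad b_m\le\frac{4c_2n_2e^{-s}\log s}{T}\le\frac{\np}{T}.
\end{equation}

\emph{Step 5 (separation).} A model is a word of length $n_2$ over an alphabet of size $s$. A Hamming ball of radius $n_2/2$ contains at most $2^{n_2}s^{n_2/2}$ words. Since $s\ge16$, there are $M\ge s^{n_2/4}\ge2$ words at pairwise distance above $n_2/2$. By~\eqref{eq:KL} and~\eqref{eq:energy}, they meet the divergence condition for small $c_2$.

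The vectors $(\cos(2\pi kj/J))_{j=1}^J$, for $1\le k\le J/4$, are orthogonal with squared norm $J/2$. Keeping only the first entry of each block and the lags $j\le J$, we find that two distinct models in the family satisfy
\[
\|A-\tilde A\|_2^2\ge e^{-2}a^2J\,\frac{n_2}{2}=\frac{c_2\,n_2\log s}{2e^2\,T}.
\]
This gives a lower bound of order $\min(p,q)\,d\log(m/r)/T$. The larger of the bounds from Steps~2 and~5 is at least a constant times $\Lambda^\star/T$, which proves (ii). \qed

\end{document}
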